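# Slicing a basket VWAP trade with bounded risk at every instant: the order of the Euclidean Steinitz constant of a symmetric convex body

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the static execution of a basket VWAP order in whole lots. There is no market impact, the stocks share one volume curve, and their covariance matrix is constant up to a common volatility factor. Let $\Omega$ be the sum, over $k\ge0$, of the smallest worst-stock residual variance attainable with $k$ factors. For any order sizes, there is a schedule that keeps the risk due to indivisibility below an absolute constant times $\Omega$ at every instant. This is best possible up to the constant, in the worst case over order sizes, for every covariance matrix. It follows that the Steinitz constant of any symmetric convex body, with partial sums measured in the Euclidean norm, has the order of the $\ell_2$ norm of its Kolmogorov widths. The recent $\sqrt d$ rearrangement bound for the Euclidean ball is a special case. The proof establishes existence and does not give an efficient algorithm.

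*JEL classification:* C61; G24

*Keywords:* VWAP trade; Basket execution; Steinitz constant; Kolmogorov width

## 1. Introduction

A broker who fills a basket order against the volume-weighted average price (VWAP) has to follow a continuous volume curve with indivisible lots. Each stock is almost always ahead of or behind its target, and the gaps are exposed to price movement. This paper determines, up to absolute constants and in the worst case over order sizes, how small the combined exposure can be kept throughout the day.

Konishi (2002) solves the single-stock problem. When volatility is uncorrelated with volume, his schedule is optimal whatever the intraday pattern of volatility, because it minimizes the exposure at each instant. For two stocks, he finds that staggered executions allow correlated exposures to offset each other. For a general basket, he leaves the order of the executions to enumeration or to heuristics. Later studies such as Guéant and Royer (2014), Frei and Westray (2015), and Busseti and Boyd (2015) add trading costs and dynamic revision, but treat quantities as divisible.

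Two questions remain. Which feature of the covariance matrix determines the risk that staggering cannot remove? And can one schedule stay at that level at all times, so that a burst of volatility never finds the trader badly exposed?

The second question is a form of the rearrangement problem of Steinitz (1913): order a zero-sum family of vectors so that all partial sums are small. For $n$ vectors in the unit ball of $\mathbb R^d$, Grinberg and Sevast'yanov (1980) obtain the bound $d$. In the Euclidean norm, Banaszczyk (2012) obtains $O(\sqrt d+\sqrt{\log n})$, and Dutta et al. (2026) give a slightly weaker algorithmic bound. OpenAI (2026) recently proved the conjectured $O(\sqrt d)$. These Euclidean results first choose signs for the vectors and then apply the transference inequality of Chobanyan (1994). They are stated in terms of dimension and largest norm, which do not distinguish a highly correlated basket from an uncorrelated one. For the different problem of balancing a single signed sum, Dadush et al. (2018) treat arbitrary bodies up to logarithmic factors.

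We answer both questions for a common volume curve, with no logarithmic loss. The answer is the sum of the squared Kolmogorov widths of the stocks' risk vectors. The proof does not use the results above, and it recovers the rearrangement theorem of OpenAI (2026), though not its signing theorem. We also show that the analogue of our bound for signs is false.

Section 2 formulates the problem. Section 3 states the main theorem and its consequences. Section 4 gives examples, and Section 5 concludes. Proofs are in the appendices.

## 2. Formulation of optimal slicing

A trader buys $v_i\ge1$ lots of stock $i=1,\dots,N$ during $[0,T]$. A *schedule* fixes an execution time for each lot in advance. Let $n_i(t)$ be the number of lots of stock $i$ bought by time $t$, and let $X_i(t)$ be the random fraction of its market volume that remains to be traded.

**Assumption 1.** The vector of lot prices follows $dP(t)=\sigma(t)\Sigma^{1/2}dB(t)$. Here $B$ is a standard Brownian motion, $\Sigma$ is a constant positive semidefinite matrix, and $\sigma$ is a positive adapted process with $E[\sigma(t)^2]$ finite and integrable.

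Write $\Sigma_{il}=\langle a_i,a_l\rangle$ for vectors $a_i$ in a Euclidean space with norm $|\cdot|$. We adopt the criterion
$$
J=\int_0^T E\Big[\sigma(t)^2\Big|\sum_i\big(n_i(t)-v_i(1-X_i(t))\big)a_i\Big|^2\Big]dt .
$$
This is Eq. (7) of Konishi (2002) for orders that are small relative to market volume, expressed in money. Put $F_i(t)=1-E[\sigma(t)^2X_i(t)]/E[\sigma(t)^2]$. Completing the square gives
$$
J=J_0+\int_0^TE[\sigma(t)^2]R(t)\,dt,\qquad R(t)=\Big|\sum_i\big(n_i(t)-v_iF_i(t)\big)a_i\Big|^2. \tag{1}
$$
The term $J_0$ comes from volume uncertainty and does not depend on the schedule. We call $R(t)$ the *lot risk*.

**Assumption 2.** All $F_i$ equal one continuous, strictly increasing function $F$ with $F(0)=0$ and $F(T)=1$.

Under Assumption 2 we use $F$ as the clock, so that $T=1$ and $F(t)=t$. Section 3.3 relaxes this assumption.

Define the Kolmogorov widths and their square sum by
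$$
w_k=\min_{\dim V\le k}\ \max_i\ \operatorname{dist}(a_i,V),\qquad \Omega=\sum_{k\ge0}w_k^2, \tag{2}
$$
where $V$ ranges over linear subspaces. Thus $w_k^2$ is the largest residual variance left by the best choice of $k$ factors.

The order of $\Omega$ is easy to compute. Select the stocks one at a time, always taking one with the largest residual variance after regression on those already selected. Call these variances $\delta_1^2\ge\dots\ge\delta_N^2$, and put $\Delta=\sum_k\delta_k^2$. This is a pivoted Cholesky factorization of $\Sigma$.

**Proposition 1.** $\Omega\le\Delta\le4e^2\Omega$.

**Proof.** See Appendix A.

## 3. Derivation of the bound

### 3.1. Common volume curve

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, the following hold for every $N$ and every $\Sigma$.*

*(i) For all order sizes there is a schedule, with distinct execution times in $(0,1)$, such that*
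$$
R(t)\le C\,\Omega\quad\text{for every } t\in[0,1].
$$

*(ii) For every $\eta>0$ there are order sizes for which every schedule satisfies $\int_0^1R(t)\,dt\ge\Delta/12-\eta\ge\Omega/12-\eta$.*

**Proof.** See Appendix A for (ii) and Appendices B–D for (i).

Hence, in the worst case over order sizes, controlling the lot risk at all times costs only a constant factor more than controlling its average.

On the clock $F$, the schedule depends only on $\Sigma$ and the order sizes. The part of the execution error caused by lots, $\sum_i\int(n_i-v_iF)\,dP_i$, has quadratic variation at most $C\Omega\int\sigma(t)^2dt$ on every path. This guarantee does not depend on when volatility occurs.

The construction fixes execution times gradually, on finer and finer grids. Each refinement moves the lots at random and creates an error. Nearby lots hedge this error through small changes in the probabilities of their next moves. We choose the hedge so that the remainder is almost orthogonal to everything that can still happen at that time. The remainders therefore add in squares. Their cost is charged to lots that leave the neighborhood of the time considered, and a determinant inequality bounds the total charge. To make this work at every time simultaneously, the lots that are hardest to hedge receive their final times early.

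### 3.2. Steinitz constants

Let $K\subset\mathbb R^d$ be compact, convex and symmetric about the origin. Let $\operatorname{St}(K)$ be the least number such that every finite zero-sum family in $K$ has an ordering whose partial sums all have Euclidean norm at most $\operatorname{St}(K)$. Define $w_k(K)$ as in Eq. (2), with the maximum taken over $K$.

**Proposition 2.** *For every $d$ and every such $K$,*
$$
\frac1{12}\sum_{k\ge0}w_k(K)^2\ \le\ \operatorname{St}(K)^2\ \le\ C\sum_{k\ge0}w_k(K)^2 .
$$

**Proof.** See Appendix E.

For the Euclidean unit ball the sum is $d$. For an ellipsoid it is the sum of the squared semiaxes.

### 3.3. Stock-specific volume curves

**Proposition 3.** *Replace Assumption 2 by the assumption that every $F_i$ is a convex combination of the same $p$ continuous nondecreasing curves from $0$ to $1$. Then for all order sizes some schedule satisfies $R(t)\le C'p^2\Omega$ for every $t$, with $C'$ absolute.*

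**Proof.** See Appendix E.

This covers arbitrary nondecreasing stock-specific curves that are linear on each of $p$ common periods, such as the nine half-hour periods used by Konishi (2002).

## 4. Examples

### 4.1. Factor models

Since $\Omega\le\Delta\le\operatorname{tr}\Sigma$, and $\Delta=\operatorname{tr}\Sigma$ for uncorrelated stocks, correlation never raises the worst-case lot risk by more than a constant factor. If $\Sigma$ is the sum of a rank-$d$ covariance matrix and specific variances $s_i^2$, then
$$
\Omega\le d\max_i\Sigma_{ii}+\sum_is_i^2 .
$$
To see this, let $V$ in Eq. (2) span the factors and the largest specific risks.

For unit variances and a common correlation $\rho\ge0$, we have $\Omega\le1+(N-1)(1-\rho)\le\Delta$. By comparison, with one lot per stock, the single-stock rule executes every lot at $t=1/2$ and has average lot risk $(N+N(N-1)\rho)/12$.

### 4.2. Ordering compared with signing

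**Proposition 4.** *Let $\Sigma_{il}=\min(i,l)/N$ with $N\ge2$. Then $\Omega\le2+\log N$. However, there is a finite sequence of the vectors $a_i$ for which every choice of signs gives a partial sum with squared norm at least $c_0\log^2N$, where $c_0>0$ is absolute.*

**Proof.** See Appendix E.

Thus Theorem 1 cannot be obtained by transferring a worst-case bound for signed partial sums of the same vectors.

## 5. Conclusion

For a basket with a common volume curve, the worst-case lot risk has the order of the sum of the squared Kolmogorov widths. This holds whether the risk is averaged or maximized over time, and one Cholesky factorization gives its order. The same quantity gives the order of the squared Euclidean Steinitz constant of every symmetric convex body.

The constant in our upper bound is very large, and we do not show that the schedule can be found in polynomial time. Efficient construction, unrestricted stock-specific curves, and market impact are not covered here.

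## Appendix A. Proofs of Proposition 1 and Theorem 1(ii)

Put $\mu_l=2e\,w_{\lfloor l/2\rfloor}^2$ for $l\ge1$, so that $\sum_l\mu_l\le4e\Omega$. The Gram matrix $\Gamma$ of any $k$ of the vectors $a_i$, repetitions allowed, satisfies
$$
\det\Gamma\le\mu_1\cdots\mu_k. \tag{A.1}
$$
Indeed, its eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ satisfy $\sum_{l>s}\lambda_l\le kw_s^2$. Taking $s=\lfloor l/2\rfloor$ gives $\lambda_l\le(2k/l)w_{\lfloor l/2\rfloor}^2$. Multiply these bounds and use $k^k/k!\le e^k$. Comparisons of this kind between greedy selection and widths appear in DeVore et al. (2013).

**Proof of Proposition 1.** Clearly $\delta_k\ge w_{k-1}$. The product $\delta_1^2\cdots\delta_k^2$ is a Gram determinant, so $\delta_k^2\le(\mu_1\cdots\mu_k)^{1/k}$. Carleman's inequality gives $\Delta\le e\sum_l\mu_l\le4e^2\Omega$. ∎

**Proof of Theorem 1(ii).** Number the stocks in the order of selection, and take $v_k=M^{N-k}$ for a large integer $M$. If $\delta_k>0$, let $y_k$ be the corresponding unit Gram–Schmidt vector. The component along $y_k$ of the vector in Eq. (1) is
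$$
\delta_k(n_k(t)-v_kt)+\sum_{l>k}\langle y_k,a_l\rangle(n_l(t)-v_lt).
$$
Divide $[0,1]$ into $v_k$ equal intervals. All but a fraction $O(1/M)$ of them have no execution of a stock $l>k$ in their interior. On each such interval, the second sum is constant up to $O(1/M)$. The component then has absolute value at least $\delta_k\operatorname{dist}(v_kt-x,\mathbb Z)-O(1/M)$ for some constant $x$. The squared distance has mean $1/12$ on the interval.

Summing over the orthonormal $y_k$ gives $\int_0^1R\ge\Delta/12-O(1/M)$. The error term depends on $\Sigma$ but not on the schedule. ∎

## Appendix B. Hedging lemmas

In Appendices B–D, indices $i,l$ label lots, and $u_i$ is the risk vector of the stock to which lot $i$ belongs. The letter $C$ denotes absolute constants that may change. Fix
$$
Q=10^4,\qquad c=Q^{-5},\qquad \beta=\frac1{32Q},\qquad \varepsilon_m=c\,8^{-m-1}\quad(m\ge1).
$$
For a finite set $S$ of lots, define
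$$
Z(S)=\Big\{\sum_{i\in S}z_iu_i:\ |z_i|\le1\Big\},\qquad \|y\|_S=\sum_{i\in S}|\langle y,u_i\rangle|=\max_{z\in Z(S)}\langle y,z\rangle,
$$
$$
q_\varepsilon(u\mid S)=\min\Big\{\Big|u-\sum_{i\in S}z_iu_i\Big|^2:\ \sum_iz_i^2\le\varepsilon^2\Big\},
$$
$$
\omega(u\mid S)=\sum_{m\ge1}2^{2m-m^2}q_{\varepsilon_m}(u\mid S),\qquad \kappa(S)=\sum_{i\in S}\omega(u_i\mid S\setminus i).
$$
Neither $q_\varepsilon$ nor $\omega$ increases when $S$ is enlarged. Also $q_{\varepsilon_1}\le\omega$, and
$$
|\langle y,u\rangle|\le\varepsilon_1\|y\|_S+q_{\varepsilon_1}(u\mid S)^{1/2}|y|. \tag{B.1}
$$

**Lemma 1.** *Every finite sequence of lots $1,2,\dots$ satisfies $\sum_i\omega(u_i\mid\{1,\dots,i-1\})\le C\Omega$.*

**Proof.** We use the determinant argument familiar from sequential regression (e.g., Abbasi-Yadkori et al., 2011). Fix $0<\varepsilon\le1$ and $x>0$, and put $\theta=x/\varepsilon^2$. Keep the $k$ lots with $q_\varepsilon(u_i\mid\{1,\dots,i-1\})>x$, and let $\Gamma$ be their Gram matrix. The successive Schur complements of $I+\Gamma/\theta$ are
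$$
1+\min_z\Big\{\theta^{-1}\Big|u_i-\sum_l z_lu_l\Big|^2+|z|^2\Big\}\ge1+\varepsilon^2,
$$
where $l$ runs over the earlier kept lots. Expanding in principal minors and using (A.1),
$$
(1+\varepsilon^2)^k\le\det(I+\Gamma/\theta)\le(1+\varepsilon^2/2)^k\prod_l\max(1,2\mu_l/x).
$$
Hence $k\le4\varepsilon^{-2}\sum_l\log_+(2\mu_l/x)$. Integration over $x>0$ gives
$$
\sum_iq_\varepsilon(u_i\mid\{1,\dots,i-1\})\le8\varepsilon^{-2}\sum_l\mu_l\le32e\,\varepsilon^{-2}\Omega .
$$
The lemma follows because $\sum_m2^{2m-m^2}\varepsilon_m^{-2}<\infty$. ∎

**Lemma 2.** *Let $U$ have columns $u_i$, $i\in S$, and let $\varepsilon>0$. There is a square matrix $H$ with operator norm at most $2$ and rows of length at most $8\varepsilon$ such that, in the Frobenius norm,*
$$
\|U(I-H)\|_F^2\le64\sum_{i\in S}q_\varepsilon(u_i\mid S\setminus i).
$$

**Proof.** Let column $i$ of $X$ be a minimizer for $q_\varepsilon(u_i\mid S\setminus i)$, with $X_{ii}=0$. The columns of $X$ have length at most $\varepsilon$, and $\|U(I-X)\|_F^2$ is the sum in the statement.

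Let $\Pi$ and $\Pi'$ be the spectral projections of $X^{\top}X$ and $(I-X)(I-X)^{\top}$, respectively, for the eigenvalues above $1/16$. Then
$$
\Pi\preceq16X^{\top}X,\qquad \Pi'\preceq16(I-X)(I-X)^{\top}.
$$
For unit vectors $x\in\ker\Pi$ and $x'\in\ker\Pi'$,
$$
|\langle x',x\rangle|\le|\langle x',Xx\rangle|+|\langle(I-X)^{\top}x',x\rangle|\le\tfrac12 .
$$
So the projections onto these two kernels have a sum of norm at most $3/2$, which means $\Pi+\Pi'\succeq I/2$.

Take $H=\Pi(\Pi+\Pi')^{-1}$. Its norm is at most $2$, and row $i$ has length at most $2|\Pi e_i|\le8|Xe_i|\le8\varepsilon$. Finally, $I-H=\Pi'(\Pi+\Pi')^{-1}$, so $\|U(I-H)\|_F\le2\|U\Pi'\|_F\le8\|U(I-X)\|_F$. ∎

The next lemma bounds a penalized supremum, in the spirit of the offset complexities of Liang et al. (2015). Its proof adapts the repeated truncation of Lyubarskii and Vershynin (2010).

**Lemma 3.** *Let $\eta_i$, $i\in S$, be independent and centered, each with values in an interval of length one. Let $\phi(x)$ be one of $\pm x$, $\pm|x|$. Then the nonnegative variable*
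$$
Y=\sup_{|y|\le1}\Big\{\sum_i\eta_i\phi(\langle y,u_i\rangle)-2c\|y\|_S\Big\}
$$
*satisfies $EY\le11\sqrt{\kappa(S)}$.*

**Proof.** Let $g$ be standard Gaussian in $\mathbb R^S$. We first show that
$$
E\operatorname{dist}(Ug,cZ(S))\le8\sqrt{\kappa(S)}. \tag{B.2}
$$
Let $H_m$ be given by Lemma 2 with $\varepsilon=\varepsilon_m$. Put $g^0=g$. Obtain $g^m$ from $H_mg^{m-1}$ by applying $x\mapsto\operatorname{sgn}(x)(|x|-c2^{-m})_+$ to each coordinate. Each $g^m$ is an odd Lipschitz function of $g$, and so is centered.

We claim that $\operatorname{Cov}(g^m)\preceq V_mI$, where $V_m=2^{-m(m+1)}$. This holds for $m=0$. Almost everywhere, the Jacobian of $g^m$ is $D_mH_m\cdots D_1H_1$, where the diagonal matrix $D_m$ indicates the nonzero coordinates of $g^m$. By induction and Chebyshev's inequality, each coordinate is nonzero with probability at most
$$
64\varepsilon_m^2V_{m-1}4^m/c^2=16^{-m}V_{m-1}.
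$$
The Gaussian Poincaré inequality $\operatorname{Var}f(g)\le E|\nabla f(g)|^2$ now proves the claim:
$$
\operatorname{Var}\langle x,g^m\rangle\le4^mE|D_mx|^2\le4^{-m}V_{m-1}|x|^2=V_m|x|^2.
$$

Next,
$$
Ug^{m-1}-Ug^m=U(I-H_m)g^{m-1}+U(H_mg^{m-1}-g^m),
$$
and the last term lies in $c2^{-m}Z(S)$. Sum over $m$, noting that $g^m\to0$ in $L^2$. The left side of (B.2) is at most
$$
8\sum_m\Big(V_{m-1}\sum_iq_{\varepsilon_m}(u_i\mid S\setminus i)\Big)^{1/2}.
$$
Since $2^mV_{m-1}=2^{2m-m^2}$, the Cauchy–Schwarz inequality gives (B.2).

It remains to compare $Y$ with the Gaussian case, by the standard symmetrization and contraction steps (Ledoux and Talagrand, 1991). None of the following replacements decreases the expected supremum.

1. Replace $\eta_i$ by $\eta_i-\eta_i'$, using an independent copy and Jensen's inequality. This difference has the law of $s_ib_i$, with $b_i\in[0,1]$ and an independent fair sign $s_i$.
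2. Given the $b_i$, replace the 1-Lipschitz function $b_i\phi$ by the identity, one index at a time. To justify this, let $A(y)$ collect the other terms. The average over $s_i$ is half the supremum over $y,y'$ of $A(y)+A(y')+b_i\phi(\langle y,u_i\rangle)-b_i\phi(\langle y',u_i\rangle)$. The last difference is at most $|\langle y-y',u_i\rangle|$, and symmetry in $y,y'$ removes the absolute value.
3. Replace $s_i$ by $\sqrt{\pi/2}\,g_i$, again by Jensen's inequality.

The resulting supremum is at most $\sqrt{\pi/2}\operatorname{dist}(Ug,cZ(S))$, and $8\sqrt{\pi/2}<11$. ∎

**Lemma 4.** *Suppose $s\ge0$ and $\langle y,\zeta\rangle\le\beta\|y\|_G+s|y|$ for all $y$. Then $\zeta=z+\rho$ with $z\in2\beta Z(G)$ and $|\rho|^2+\beta\|\rho\|_G\le s^2$.*

**Proof.** Let $z$ be the point of $2\beta Z(G)$ nearest to $\zeta$. Then $\langle\rho,z\rangle=2\beta\|\rho\|_G$. Therefore
$$
|\rho|^2+2\beta\|\rho\|_G=\langle\rho,\zeta\rangle\le\beta\|\rho\|_G+s|\rho| .
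$$
This gives $|\rho|\le s$, and then the stated bound. ∎

## Appendix C. Proof of Theorem 1(i): construction

### C.1. Grids and states

Let $\tau_j=Q^{-j}$. Node $k\in\mathbb Z$ of level $j$ is the time $k\tau_j$. Let $\Psi$ be the distribution function with density $(1-|x|)_+$, and put
$$
\Psi_{j,k}(t)=\Psi(t/\tau_j-k),\qquad \pi_m=(Q-|m|)_+/Q^2 .
$$
The $\pi_m$ sum to one. Linear interpolation of the density gives
$$
\Psi_{j,k}=\sum_m\pi_{m-Qk}\Psi_{j+1,m}. \tag{C.1}
$$

Let $n$ be the total number of lots. To avoid boundary effects, we work on the whole line and begin with a copy of all $n$ lots at every integer. Copies count as different lots. Every choice below is made for one period and then repeated with period one.

After stage $j\ge0$, each lot is either *active* or *parked*, and has a distribution function $f_i^j$, called its *ramp*.

- A parked lot has a final time $s_i$, which is a node of level $j$. Its ramp is $\Psi((t-s_i)/\tau_{j+1})$.
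- An active lot sits at a node $k$ of level $j$. Its ramp is $\sum_mp_{im}\Psi_{j+1,m}$, for probabilities satisfying
$$
\tfrac12\pi_{m-Qk}\le p_{im}\le\tfrac32\pi_{m-Qk}. \tag{C.2}
$$

Let $G_{j,k}$ be the *group* of active lots at node $k$. Its *neighborhood* is $S_{j,k}=\bigcup_{|k'-k|\le5}G_{j,k'}$. Write $\|y\|_{j,k}$ for $\|y\|_{G_{j,k}}$. We maintain numbers $r_{j,k}\ge0$ such that
$$
\|y\|_{j,k'}\le5\|y\|_{j,k}+r_{j,k}|y|\qquad\text{for all } y \text{ and } |k'-k|\le5. \tag{C.3}
$$
In particular,
$$
\|y\|_{S_{j,k}}\le55\big(\|y\|_{j,k}+r_{j,k}|y|\big). \tag{C.4}
$$
At stage $0$ all lots are active, $p_{im}=\pi_{m-Qk}$, and $r_{0,k}=0$.

### C.2. Moving one group

**Lemma 5.** *Let $G=G_{j-1,k}$ be nonempty and $S=S_{j-1,k}$. One can send each $i\in G$ to a level-$j$ node $m_i$ with $|m_i-Qk|<Q$, and park between one and eleven of these lots at distinct nodes among $Qk+1,\dots,Qk+11$, so that the following hold.*

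*(a) For every $m$ and $y$, and for $\phi(x)=x$ or $|x|$,*
$$
\Big|\sum_{i\in G}(\theta_i-p_{im})\phi(\langle y,u_i\rangle)\Big|\le3c\|y\|_S+C_0\sqrt{\kappa(S)}\,|y|,
$$
*where $C_0=176Q+11$. This holds both when $\theta_i$ indicates that $m_i=m$, and when it indicates that $m_i=m$ and $i$ stays active.*

*(b) Let $S'$ be any of the eleven neighborhoods $S_{j-1,k'}$ with $|k'-k|\le5$. Give lot $i$ the weight $\omega_i=\omega(u_i\mid S'\setminus i)$. The lots of $G$ that stay active in any eleven consecutive nodes carry at most $3/4$ of the weight of $G$.*

**Proof.** Draw the $m_i$ independently with probabilities $p_{im}$. Apply Lemma 3 to $\eta_i=1[m_i=m]-p_{im}$ on $G$, with $\eta_i=0$ on $S\setminus G$. There are fewer than $8Q$ relevant pairs $(m,\phi)$. By Markov's inequality, with probability at least $1/2$ all of them have $Y\le176Q\sqrt{\kappa(S)}$.

For a given $S'$, let $W=\sum_{i\in G}\omega_i$. Since $p_{im}\le3/(2Q)$, the variable
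$$
\sum_{i\ne l\in G}\omega_i\omega_l\,1[|m_i-m_l|\le10]
$$
has mean at most $32W^2/Q$. It exceeds $W^2/4$ with probability at most $128/Q$. As $11\cdot128/Q<1/2$, some outcome satisfies all the bounds on $Y$ and has this variable at most $W^2/4$ for every $S'$. Fix such an outcome.

For each $S'$, select a lot of $G$ with the largest weight $\omega^*$. Park the selected lots and reassign them to the stated nodes. This changes at most eleven indicators, so (a) follows from homogeneity in $y$, (B.1), and $11\varepsilon_1\le c$. The square of the weight in (b) is at most $\omega^*(W-\omega^*)+W^2/4\le W^2/2$. ∎

### C.3. Stage $j\ge1$

**Step 1: move.** Apply Lemma 5 to every nonempty group of level $j-1$. Give each moved lot, whether newly parked or still active, the provisional ramp $\Psi_{j,m_i}$.

We verify (C.3) at a level-$j$ node $m$. Put $k=\lfloor m/Q+1/2\rfloor$. Let $\bar r$ and $\bar\kappa$ be the maxima of $r_{j-1,k'}$ and $\kappa(S_{j-1,k'})$ over $|k'-k|\le1$. Define
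$$
r_{j,m}=\bar r/2+12C_0\sqrt{\bar\kappa}. \tag{C.5}
$$
Take $|y|=1$ and write $x_{k'}=\|y\|_{j-1,k'}$. For $|k'-k|\le1$, Eqs. (C.3) and (C.4) at level $j-1$ give $\|y\|_{S_{j-1,k'}}\le275(x_k+\bar r)$. For these three groups, the bound in Lemma 5(a) is therefore at most $D/2$, where
$$
D=Q^{-4}x_k+D',\qquad D'=Q^{-4}\bar r+2C_0\sqrt{\bar\kappa}.
$$

Put $L(m')=\sum_{k'}\pi_{m'-Qk'}x_{k'}$ and $L=L(m)$. A node $m'$ with $|m'-m|\le5$ receives lots from at most two groups, both among these three. Hence
$$
\tfrac12L(m')-D\le\|y\|_{j,m'}\le\tfrac32L(m')+D.
$$
Since $x_k\le2QL$, we have $D\le2Q^{-3}L+D'$. The left inequality at $m'=m$ then gives
$$
L\le\tfrac52\big(\|y\|_{j,m}+D'\big).
$$
Consecutive values of $\pi$ differ by at most $Q^{-2}$, so $L(m')\le L+15Q^{-2}(5x_k+\bar r)$. Consequently,
$$
\|y\|_{j,m'}\le2L+23Q^{-2}\bar r+D'\le5\|y\|_{j,m}+6D'+23Q^{-2}\bar r\le5\|y\|_{j,m}+r_{j,m}.
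$$
This is (C.3). The same estimates give
$$
D\le5Q^{-3}\|y\|_{j,m}+r_{j,m}. \tag{C.6}
$$

**Step 2: hedge the move.** Moving group $k'$ changes $\sum_iu_if_i$ by $\sum_{m'}\xi_{k',m'}\Psi_{j,m'}$, where
$$
\xi_{k',m'}=\sum_{i\in G_{j-1,k'}}(1[m_i=m']-p_{im'})u_i,\qquad \sum_{m'}\xi_{k',m'}=0.
$$
Put $\psi_{j,h}=\Psi_{j+1,h}-\Psi_{j+1,h+1}$. These functions are nonnegative and sum to one over $h$. By (C.1) and summation by parts, the total change in Step 1 is $\sum_h\zeta_h\psi_{j,h}$, where
$$
\zeta_h=\sum_{k'}\sum_{m'}\xi_{k',m'}\sum_{h'\le h}\pi_{h'-Qm'} .
$$
Group $k'$ contributes zero unless $|h/Q^2-k'|<1$.

Assign $h$ to the node $m=\lfloor h/Q+1/2\rfloor$. At most two groups contribute to $\zeta_h$, and they are among the three associated with $m$ in Step 1. So $\zeta_h$ combines at most $4Q$ of their vectors $\xi_{k',m'}$, with coefficients in $[0,1]$. For $|y|=1$, Lemma 5(a) and (C.6) give
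$$
\langle y,\zeta_h\rangle\le2QD\le\beta\|y\|_{j,m}+2Qr_{j,m}.
$$
By Lemma 4 and (C.4), $\zeta_h=\sum_{l\in G_{j,m}}z_lu_l+\rho_{j,h}$, with $|z_l|\le2\beta$ and
$$
|\rho_{j,h}|^2+\|\rho_{j,h}\|_{S_{j,m}}\le Cr_{j,m}^2. \tag{C.7}
$$
For every $h$, subtract $z_l\psi_{j,h}$ from the ramp of each $l\in G_{j,m}$.

**Step 3: sharpen and hedge the parked lots.** A lot parked at stage $j$ occupies a node that does not belong to level $j-1$. Thus no node holds two parked lots.

Consider any parked lot $i$, old or new, with $s_i=m\tau_j$. Add to its ramp the function
$$
\chi_{i,j}=\Psi_{j+1,Qm}-\Psi_{j,m}.
$$
By (B.1) and (C.4), Lemma 4 applies to $u_i$ and $G_{j,m}$ with $s=r_{j,m}+q_{\varepsilon_1}(u_i\mid S_{j,m})^{1/2}$. Using (C.4) again, $u_i=\sum_{l\in G_{j,m}}z_lu_l+\nu_{i,j}$, with $|z_l|\le2\beta$ and
$$
|\nu_{i,j}|^2+\|\nu_{i,j}\|_{S_{j,m}}\le C\big(r_{j,m}^2+q_{\varepsilon_1}(u_i\mid S_{j,m})\big). \tag{C.8}
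$$
Subtract $z_l\chi_{i,j}$ from the ramp of each $l\in G_{j,m}$.

**Validity of the new state.** By (C.1), an active lot at node $m$ enters Step 2 with probabilities $\pi_{h-Qm}$. Both hedges preserve their sum.

Step 2 affects only indices with $|h-Qm|\le Q/2$, and each at most twice. The change is at most $4\beta=1/(8Q)\le\pi_{h-Qm}/4$. Step 3 changes the probability by $-z_l(1[h=Qm]-\pi_{h-Qm})$, which is at most $\pi_{h-Qm}/16$ in absolute value. Hence (C.2) holds.

The net effect of stage $j$ is
$$
\sum_iu_i(f_i^j-f_i^{j-1})=\sum_h\rho_{j,h}\psi_{j,h}+\sum_{i\text{ parked by stage } j}\nu_{i,j}\chi_{i,j}. \tag{C.9}
$$
While any lot is active, each stage parks at least one lot per period. All lots are therefore parked after $n$ stages. We let the stages continue, so that each ramp converges to $1[s_i\le t]$ for $t\ne s_i$.

## Appendix D. Proof of Theorem 1(i): the error at a given time

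All choices have now been made. Fix any $t$ that is not a node of any level. We bound
$$
\mathcal E(t)=\sum_iu_i\big(1[s_i\le t]-f_i^0(t)\big),
$$
where the sum runs over all copies and has finitely many nonzero terms.

The *window* of a lot active at level $j$ is the open interval of radius $\tau_j$ about its node. Its ramp is $0$ to the left of the window and $1$ to the right. Because $|m_i-Qk|\le Q-1$, its successive windows are nested and contain its final time. Let $O_j$ be the set of lots active at level $j$ whose windows contain $t$. Then $O_0\supset O_1\supset\cdots$.

### D.1. The cost of active lots

Let $\kappa_j$ and $r_j$ be the maxima of $\kappa(S_{j,k})$ and $r_{j,k}$ over the nodes within $3\tau_j$ of $t$. Let $S^j$ be a neighborhood attaining $\kappa_j$.

A lot in $S^{j+1}$ sits within $8\tau_{j+1}$ of $t$. Its level-$j$ node is therefore within $2\tau_j$ of $t$, and within $5\tau_j$ of the center of $S^j$. Thus $S^{j+1}\subset S^j$. Applying Lemma 5(b) to each group in $S^j$ gives
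$$
\kappa_j\le4\sum_{i\in S^j\setminus S^{j+1}}\omega(u_i\mid S^j\setminus i).
$$
Order the lots of $S^0$ so that, for every $j$, those of $S^{j+1}$ precede those of $S^j\setminus S^{j+1}$. All predecessors of a lot $i\in S^j\setminus S^{j+1}$ lie in $S^j\setminus i$. Lemma 1 and the monotonicity of $\omega$ give $\sum_j\kappa_j\le C\Omega$.

The nodes used in (C.5) are within $\frac32\tau_{j-1}$ of node $m$, so $r_j\le r_{j-1}/2+C\sqrt{\kappa_{j-1}}$. Since $r_0=0$,
$$
\sum_jr_j^2\le C\Omega. \tag{D.1}
$$

### D.2. The cost of parked lots

Call lot $i$ *live* at stage $j$ if it has been parked by then and $|t-s_i|<\tau_j$. At most two lots are live at any stage. Only finitely many lots are ever live, and each is live on a finite interval of stages $[b_i,e_i]$, where $b_i$ is the stage at which it was parked. The numbers $\chi_{i,j}(t)$ vanish when $i$ is not live. They have a common sign and telescope, so $\sum_j|\chi_{i,j}(t)|\le1/2$.

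The neighborhoods centered at $s_i$ decrease with the level. Let $S(i)$ be the one at level $e_i$, and put $q_i=q_{\varepsilon_1}(u_i\mid S(i))$. We claim that
$$
\sum_iq_i\le C\Omega. \tag{D.2}
$$
Intervals that overlap at most two at a time can be divided into two classes of pairwise disjoint intervals. Suppose $i$ and $l$ are in the same class and $b_l>e_i$. Then $l$ is active at level $e_i$, and its node is within $\tau_{e_i}$ of $s_l$. Both $s_l$ and $s_i$ are within $\tau_{e_i}$ of $t$. Hence $l\in S(i)$. Applying Lemma 1 to each class, in reverse chronological order, proves (D.2).

### D.3. The remainders add in squares

Sum (C.9) over $j\ge1$, and collect the terms into *items*. An item $\alpha$ has a vector $V_\alpha$, an interval of stages $[b_\alpha,e_\alpha]$, and a cost $\gamma_\alpha$.

- Stage $j$ gives the vector $\sum_h\rho_{j,h}\psi_{j,h}(t)$, with interval $[j,j]$ and cost $Cr_j^2$.
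- A lot $i$ that is ever live gives the vector $\sum_{j=b_i}^{e_i}\nu_{i,j}\chi_{i,j}(t)$, with interval $[b_i,e_i]$ and cost $C\big(q_i+\sum_{j=b_i}^{e_i}r_j^2\big)$.

Discard the items with zero vector. Finitely many remain, and $\mathcal E(t)=\sum_\alpha V_\alpha$. Each stage lies in at most three of their intervals. By (D.1) and (D.2),
$$
\sum_\alpha\gamma_\alpha\le C\Omega. \tag{D.3}
$$
Every level-$j$ node whose remainder contributes at $t$ is within $\tau_j$ of $t$, so its neighborhood contains $O_j$. Eqs. (C.7) and (C.8), convexity, and the nesting of the $O_j$ give
$$
|V_\alpha|^2\le\gamma_\alpha,\qquad \|V_\alpha\|_{O_{e_\alpha}}\le\gamma_\alpha. \tag{D.4}
$$

Let $T_j=\sum_{b_\alpha>j}V_\alpha$. Summing (C.9) over the stages after $j$ gives
$$
T_j=\sum_{i\text{ active at level }j}\big(1[s_i\le t]-f_i^j(t)\big)u_i+\sum_{i\text{ parked by stage }j}\ \sum_{j'>j}\chi_{i,j'}(t)\,(u_i-\nu_{i,j'}).
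$$
The first sum lies in $Z(O_j)$. Only the lots live at stage $j+1$ contribute to the second, and there are at most two. Whenever $\chi_{i,j'}(t)\ne0$, the hedge $u_i-\nu_{i,j'}$ lies in $2\beta Z(O_{j'})\subset2\beta Z(O_j)$. Therefore
$$
T_j\in2Z(O_j). \tag{D.5}
$$

For an interval $I$ of stages, let $V_I$ and $\gamma_I$ be the sums of the vectors and costs of the items with $b_\alpha\in I$. Let $\Lambda\ge0$ be the least number such that $|V_I|^2\le\Lambda\gamma_I$ for all $I$. It is finite by (D.4), because there are finitely many items. For $I=[j_1,j_2]$,
$$
|V_I|^2=\sum_{j\in I}|V_{[j,j]}|^2+2\sum_{b_\alpha\in I}\langle V_\alpha,V_{(b_\alpha,j_2]}\rangle .
$$
The first sum is at most $3\gamma_I$. In the second, split $(b_\alpha,j_2]$ into $I_\alpha=(b_\alpha,\min(e_\alpha,j_2)]$ and $(e_\alpha,j_2]$.

If the latter interval is nonempty, its vector is $T_{e_\alpha}-T_{j_2}$, which lies in $4Z(O_{e_\alpha})$ by (D.5). Its inner product with $V_\alpha$ is at most $4\gamma_\alpha$ by (D.4). For the intervals $I_\alpha$, bounded overlap gives $\sum_{b_\alpha\in I}\gamma_{I_\alpha}\le3\gamma_I$, and hence
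$$
\sum_{b_\alpha\in I}\langle V_\alpha,V_{I_\alpha}\rangle\le\sum_{b_\alpha\in I}\sqrt{\Lambda\gamma_\alpha\gamma_{I_\alpha}}\le\sqrt{3\Lambda}\,\gamma_I .
$$
It follows that $\Lambda\le11+2\sqrt{3\Lambda}$, so $\Lambda\le30$. With (D.3), this proves
$$
|\mathcal E(t)|^2\le C\Omega
$$
for every $t$ that is not a node.

### D.4. Return to the trading period

Execute each of the original $n$ lots at the fractional part $t_i$ of the final times of its copies. These times are distinct and lie in $(0,1)$. Since $\sum_{k\in\mathbb Z}\Psi'(t-k)=1$, for $0<t'<t<1$ we have
$$
\mathcal E(t)-\mathcal E(t')=\sum_{i=1}^nu_i\big(1[t'<t_i\le t]-(t-t')\big).
$$
Take $t$ and $t'$ off the nodes and let $t'\downarrow0$. This gives $R(t)\le C\Omega$ on a dense subset of $(0,1)$. Right continuity extends the bound to $[0,1)$, and $R(1)=0$. ∎

## Appendix E. Proofs of Propositions 2–4

**Proof of Proposition 2.** Treat the members of a zero-sum family in $K$ as stocks with one lot each. Their widths are at most those of $K$. In the order given by Theorem 1(i), the squared norms of the partial sums are values of $R$. This proves the upper bound.

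For the lower bound, choose $a_1,\dots,a_d\in K$ successively, each as far as possible from the span of its predecessors. Then $\delta_k\ge w_{k-1}(K)$. Take the order sizes of Theorem 1(ii), and put $b=\sum_kv_ka_k$. Add to the lots $L\ge\sum_kv_k$ copies of $-b/L\in K$. The resulting family has sum zero.

Given an ordering of this family, execute each lot at time $l/L$, where $l$ is the number of added copies that precede it. At every time, the vector in Eq. (1) is within $|b|/L$ of a partial sum. Hence $(\operatorname{St}(K)+|b|/L)^2\ge\Delta/12-\eta$. Let $L\to\infty$ and then $\eta\to0$. ∎

**Proof of Proposition 3.** Write the curve of lot $i$ as $\sum_{b=1}^p\lambda_{ib}F^{(b)}$. We assign each lot to one curve $b(i)$ so that the vectors $D_b=\sum_i(1[b(i)=b]-\lambda_{ib})u_i$ satisfy
$$
\sum_b|D_b|^2\le Cp\,\Omega. \tag{E.1}
$$
We use the binary rounding of Lovász et al. (1986). There are finitely many assignments, so by approximation we may suppose that all $\lambda_{ib}$ are multiples of $2^{-L}$, with $L\ge1$.

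For each lot, the number of $b$ with $2^L\lambda_{ib}$ odd is even. Pair these indices, and form the vector $u_i\otimes(e_b-e_{b'})$ for each pair. For every $k$, all these vectors lie within $\sqrt2w_k$ of one subspace of dimension at most $pk$. Their squared widths therefore sum to at most $2p\Omega$.

Theorem 1(i) at $t=1/2$ gives signs for these vectors with signed sum of norm at most $C\sqrt{p\Omega}$. Add the corresponding $\pm2^{-L}(e_b-e_{b'})$ to the weights. They remain probability vectors and become multiples of $2^{-L+1}$. Repeating this and summing the geometric series proves (E.1).

Now apply Theorem 1(i) to each class separately, executing a lot of class $b$ when $F^{(b)}$ first reaches its assigned time. Then
$$
\sqrt{R(t)}\le p\sqrt{C\Omega}+\sum_bF^{(b)}(t)|D_b|\le Cp\sqrt\Omega .\qquad∎
$$

**Proof of Proposition 4.** Take $a_i=N^{-1/2}(e_1+\dots+e_i)$. For $k\ge1$, the span of the $a_i$ whose indices are multiples of $\lceil N/k\rceil$ shows that $w_k^2\le1/k$. Also $w_0=1$ and $w_k=0$ for $k\ge N$. Hence $\Omega\le2+\log N$.

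The lower bound combines the volume argument of Lovász et al. (1986) with a tensor product, as in Matoušek et al. (2020). Repeat $a_1,\dots,a_N$ for $N$ rounds, with coefficients $z\in\mathbb R^{N^2}$. The root mean square of the norms of the partial sums at the ends of the rounds is $|Az|$, where $A=N^{-1}L\otimes L^{\top}$ and $L$ is the lower triangular matrix of ones.

The singular values of $L$ are
$$
\Big(2\sin\frac{(2l-1)\pi}{4N+2}\Big)^{-1}\ge\frac N{\pi l},\qquad l=1,\dots,N.
$$
So at least $k=\#\{(l,l'):ll'\le N\}\ge\frac12N\log N$ singular values of $A$ are at least $\pi^{-2}$. By the Cauchy–Binet formula and $\binom{N^2}k\le(eN^2/k)^k$, some $k$ columns of $A$ span a parallelepiped of volume at least $\big(\sqrt{k/e}/(\pi^2N)\big)^k$.

Suppose every subsequence has a signing with all partial sums of norm at most $D$. Rounding one binary digit at a time shows that every point of the parallelepiped is within $D$ of a vertex. Its volume is then at most $2^k\big(D\sqrt{2\pi e/k}\big)^k$. Comparing the two volume bounds shows that $D$ is at least an absolute constant times $k/N\ge\frac12\log N$. ∎
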